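# Simulated Annealing with Changing Cost Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealing programs with inaccurate cost functions are advised to keep the error range $\gamma$ proportional to the temperature $T$. This protects the equilibrium distribution when the errors stay fixed. We determine what is needed when they change during the run.

Let $\varepsilon=\gamma/T\le 1$, let $\lambda$ be the spectral gap of the accurate chain, and let changes be at least $\tau$ iterations apart. Put $R=2+1/(\lambda\tau)$. We assume a symmetric generator that returns the current state at least half the time, errors that do not depend on the annealer's own moves, and re-evaluation of the current state at each change.

There are four results. 1) At fixed temperature, the worst-case long-run total variation distance from equilibrium has order $\min\{1,\varepsilon\sqrt{\log R}+\varepsilon^2\sqrt R\}$. The tolerable error range therefore has order $TR^{-1/4}$. 2) Well below this tolerance, the mixing rate is nearly preserved. 3) For fixed $\varepsilon$, some landscapes that accurate annealing approximately optimizes in quadratic time need exponential time under every nonincreasing schedule, when independent unbiased errors are redrawn at each iteration. 4) Without re-evaluation, an error of order $T\sqrt\lambda$ can cause constant bias, even if it is the same for all states.

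Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: *Markov processes, probabilistic algorithms*

General Terms: Algorithms, theory.

Additional Key Words and Phrases: Simulated annealing, range errors, time-inhomogeneous Markov chain, spectral gap, ratchet, lower bounds.

## 1. *Introduction*

Simulated annealing repeatedly generates a trial state and compares its cost with that of the current state. Evaluating costs is expensive, so programs substitute approximations. We ask how inaccurate these may be.

### 1.1. *Fixed Errors*

Greening [6] studied errors confined to an interval of length $\gamma$. A fixed error of this kind changes each equilibrium probability by a factor of at most $e^{\gamma/T}$, and the conductance by a factor of at most $e^{3\gamma/T}$ [6, Theorems 3.1 and 4.2]. Neither bound depends on the size of the problem.

He then allowed time-dependent errors with $\gamma=O(T)$, and obtained convergence under logarithmic cooling [6, Theorem 5.3]. On fractal spaces, with smaller errors, he found that a constant factor of extra iterations restores the quality of the outcome [6, §6.3]. His recommendation is to tie the errors to the temperature and anneal longer.

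### 1.2. *Changing Errors*

An approximation may be replaced many times in one run. A program may draw a new sample of test cases, rotate among coarse models, or run on hardware whose calibration drifts. We call the iterations between two changes a *stream*.

Within each stream the fixed-error bounds apply, so the annealer is always heading toward a nearly correct distribution. It need not get there, for two reasons.

The first is *memory*. Slow variables retain the imprint of old errors while fast variables respond to new ones, and the imprints add up. The second is *drift*. Each change disturbs the local equilibrium, and the resulting flows can have a preferred direction. We show that these two effects account for the whole worst case.

### 1.3. *The Problem*

We answer three questions in the model of §2. The parameter $R$ is roughly the number of streams in one relaxation time.

¶ *Fixed temperature.* How far from equilibrium can changing errors hold the annealer? Up to absolute constants, the answer is

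$$\min\{1,\ \varepsilon\sqrt{\log R}+\varepsilon^2\sqrt R\}. \tag{1}$$

If the errors may change at every iteration, the tolerance is $T\lambda^{1/4}$. The upper bound needs neither unbiased nor random errors.

¶ *Decreasing temperature.* Can a different schedule compensate for larger errors? On a path with $3n$ states, $\varepsilon$ of order $n^{-1/2}$ is harmless. Beyond that order, every nonincreasing schedule needs $\exp(\Omega(\varepsilon^2n))$ iterations.

¶ *Stored costs.* Must the current state be re-evaluated when the approximation changes? Without this step the tolerance can fall to $T\sqrt\lambda$.

The upper bounds require errors that are independent of the annealer's moves. They do not cover stale variables whose values come from the run itself.

### 1.4. *Prior Work*

Gelfand and Mitter [5] and Bouttier and Gavra [2] prove convergence under noise that vanishes with time. General perturbation bounds require the error in one transition to be small compared with the gap or the inverse mixing time [11, 12]. Lin, Smith and Zhao [9] reach roughly the square root of this scale for Gibbs samplers with spatial mixing. We reach the fourth root on every landscape, by using the fact that each perturbed step is itself reversible.

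Saloff-Coste and Zúñiga [15] study when products of nearby kernels remain stable and forget their starting point. Huang and Kumagai [7] and Dembo, Huang and Zheng [4] show that bounded oscillations of edge weights can destroy diffusive behavior. Medina-Aguayo, Lee and Roberts [10] give Metropolis chains that redrawn noise makes transient.

The drift mechanism is well known. Our sawtooth is a Brownian ratchet [14], and effects quadratic in the perturbation appear in [3, 8]. The no-pumping theorem of Rahav, Horowitz and Jarzynski [13] says that sustained flow requires both wells and barriers to vary. Lemma 3.1 can be read as a quantitative form of that principle. Lemma 3.2 uses a standard square-function estimate [17].

To our knowledge, the general fourth-root guarantee, the matching law (1), and the examples of §§5 and 6 are new.

### 1.5. *Contents*

§2 defines the model. §3 bounds the bias and the mixing speed. §4 constructs matching examples and proves (1). §5 treats cooling schedules. §6 treats stored costs. §7 draws practical conclusions.

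## 2. *Annealing with Changing Errors*

Let $S$ be a finite set with at least two states, and let $C:S\to\mathbb R$ be the true cost. The generation matrix $G$ is stochastic, symmetric and irreducible, with $G_{xx}\ge1/2$ for all $x$. At temperature $T$ the accurate chain is

$$P_{xy}=G_{xy}\min\{1,e^{(C(x)-C(y))/T}\}\qquad(y\ne x), \tag{2}$$

with the remaining probability on the diagonal. Its equilibrium is $\pi_x\propto e^{-C(x)/T}$, and its edge flows are

$$w_{xy}=\pi_xP_{xy}=G_{xy}\min\{\pi_x,\pi_y\}.$$

Write $\langle f,g\rangle=\sum_x\pi_xf(x)g(x)$, and let $\|\cdot\|$ be the associated norm. Then $P$ is self-adjoint with eigenvalues in $[0,1]$. Its *gap* is one minus the second largest eigenvalue. Throughout, $\lambda\in(0,1]$ is a lower bound on the gap.

DEFINITION 2.1. *Let $0<\varepsilon\le1$ and let $\tau\ge1$ be an integer. An $(\varepsilon,\tau)$ error sequence is a sequence of cost functions $\dot C_0,\dot C_1,\ldots$ such that each $\dot C_t-C$ takes values in an interval of length $\varepsilon T$, and successive changes of function are at least $\tau$ iterations apart.*

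Iteration $t$ uses the matrix $\dot P_t$ obtained by putting $\dot C_t$ in (2). Thus both states are evaluated with the same function. The state distribution satisfies $\mu_{t+1}=\mu_t\dot P_t$. Our upper bounds hold for every sequence, so they also hold for random sequences independent of the annealer's random choices.

DEFINITION 2.2. *The bias and the average bias are*

$$b=\limsup_{t\to\infty}\|\mu_t-\pi\|_{\rm tvd},\qquad \bar b=\limsup_{t\to\infty}\Big\|\frac1t\sum_{s<t}\mu_s-\pi\Big\|_{\rm tvd},$$

*where $\|\mu-\pi\|_{\rm tvd}=\frac12\sum_x|\mu_x-\pi_x|$.*

Clearly $\bar b\le b$. We write $\mu f=\sum_x\mu_xf(x)$. The letter $c$ denotes positive absolute constants, and the constants in $O(\cdot)$ and $\asymp$ are absolute.

## 3. *Equilibrium Properties and Mixing Speed*

Put $\delta=e^\varepsilon-1\le2\varepsilon$ and $\ell=\lceil1/\lambda\rceil$. Define

$$R_t=2+\frac{\min\{t,1/\lambda\}}{\tau},\qquad \beta_t=\varepsilon\sqrt{\log R_t}+\varepsilon^2\sqrt{R_t}.$$

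Let $R$ and $\beta$ be the values at $t=\infty$. An interval of at most $\min\{t,\ell\}$ iterations meets at most $R_t$ streams. Since $\log R\le\sqrt R$, the quantity $\beta$ is small whenever $\varepsilon^2\sqrt R$ is small.

### 3.1. *Memory and Drift*

Adding a constant to $\dot C_s$ does not change $\dot P_s$. We may therefore assume that

$$m_s=e^{-(\dot C_s-C)/T}$$

takes values in $[e^{-\varepsilon},1]$ and is the same function throughout each stream. The matrix $\dot P_s$ is reversible for the weights $m_s\pi$, with eigenvalues in $[0,1]$. Its edge flows $w^s_{xy}=G_{xy}\min\{m_s(x)\pi_x,m_s(y)\pi_y\}$ lie in $[e^{-\varepsilon}w_{xy},w_{xy}]$.

Let $K=I-P$ and $K_s=m_s(I-\dot P_s)$. Both are self-adjoint for $\langle\cdot,\cdot\rangle$, and

$$\langle f,K_sf\rangle=\tfrac12\sum_{x\ne y}w^s_{xy}(f(x)-f(y))^2.$$

Hence $0\le K-K_s\le\delta K_s\le\delta K$ as quadratic forms. By Cauchy–Schwarz for the form $K-K_s$,

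$$|\langle f,(K-K_s)g\rangle|\le\delta\,\langle f,Kf\rangle^{1/2}\langle g,K_sg\rangle^{1/2}. \tag{3}$$

We allow $\mu_0$ to be any signed measure. Set

$$u_s=\mu_s/\pi,\qquad v_s=u_s/m_s,\qquad g_s=u_s-v_s.$$

Reversibility gives $u_{s+1}=m_s\dot P_sv_s$, that is,

$$u_{s+1}=u_s-K_sv_s=Pu_s+Kg_s+(K-K_s)v_s. \tag{4}$$

Iterating, we obtain $u_t-P^tu_0=M_t+D_t$, where

$$M_t=\sum_{r<t}KP^rg_{t-1-r},\qquad D_t=\sum_{r<t}P^r(K-K_{t-1-r})v_{t-1-r}.$$

These are the memory term and the drift term. We call $r$ the *lag*. Both terms have mean zero under $\pi$, so we can bound their norms by testing against mean-zero functions $f$ with $\|f\|=1$. Let $U=\max_{s\le t}\|u_s\|$. Then $\|g_s\|\le\delta U$ for $s\le t$.

LEMMA 3.1. *If an interval $[s_0,s_1)\subseteq[0,t)$ meets $k$ streams, then*

$$\sum_{s_0\le s<s_1}\langle v_s,K_sv_s\rangle\le(2+4k\delta^2)U^2. \tag{5}$$

*Consequently, $\|D_t\|\le2\delta U\sqrt{2+4R_t\delta^2}$.*

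*Proof.* First let the interval lie in one stream, with weight $m$ and matrix $\dot P$. Let $\|\cdot\|_m$ be the norm with weights $m\pi$. Put

$$v=v_{s_0},\qquad v'=\dot P^{s_1-s_0}v=u_{s_1}/m,\qquad Y=\|v\|_m^2-\|v'\|_m^2.$$

On $[0,1]$ we have $1-z\le1-z^2$ and $(1-z)^2\le1-z^2$. Apply the first inequality to $\dot P$ and telescope. Apply the second to $\dot P^{s_1-s_0}$, and use $m\le1$. This gives

$$\sum_{s_0\le s<s_1}\langle v_s,K_sv_s\rangle\le Y,\qquad \|u_{s_0}-u_{s_1}\|^2\le\|v-v'\|_m^2\le Y.$$

Now express $Y$ in the fixed norm:

$$\begin{aligned}Y&=\|u_{s_0}\|^2-\|u_{s_1}\|^2+\langle(1/m-1)(u_{s_0}-u_{s_1}),\,u_{s_0}+u_{s_1}\rangle\\&\le\|u_{s_0}\|^2-\|u_{s_1}\|^2+2\delta U\sqrt Y.\end{aligned}$$

Since $2\delta U\sqrt Y\le Y/2+2\delta^2U^2$, we have

$$Y\le2(\|u_{s_0}\|^2-\|u_{s_1}\|^2)+4\delta^2U^2.$$

A general interval splits into $k$ such pieces. The norms telescope, which proves (5).

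Group the lags into windows $j\ell\le r<(j+1)\ell$. Each window meets at most $R_t$ streams. Also,

$$\sum_{r\ge j\ell}\langle P^rf,KP^rf\rangle\le\|P^{j\ell}f\|^2\le e^{-2j}.$$

By (3), (5) and Cauchy–Schwarz, window $j$ contributes at most $\delta e^{-j}U\sqrt{2+4R_t\delta^2}$ to $\langle f,D_t\rangle$. Sum over $j\ge0$. □

LEMMA 3.2. $\|M_t\|\le\delta U\,(7+\sqrt{\log R_t})$.

*Proof.* For integers $p\ge0$ and $r\ge1$, maximizing over $z\in[0,1]$ gives

$$z^p(1-z^r)\le\frac r{p+r}. \tag{6}$$

In particular, $\|KP^r\|\le1/(r+1)$ for all $r\ge0$. We treat three ranges of lags.

*Case 1, $r<\tau$.* These iterations meet at most two streams. Take one piece $[s_0,s_1)$, of length $k$, and put $g_*=g_{s_1-1}$. Its contribution is $P^{t-s_1}$ applied to

$$(I-P^k)g_*+\sum_{r=1}^{k-1}KP^r(g_{s_1-1-r}-g_*).$$

The first term has norm at most $\delta U$. On the piece, $g_s=(1-1/m)u_s$ with one fixed $m$. By (6), and since $\|v_{s_0}\|_m\le2U$,

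$$\|g_{s_1-1-r}-g_*\|\le\delta\|(\dot P^{k-1-r}-\dot P^{k-1})v_{s_0}\|_m\le2\delta U\frac r{k-1}.$$

The sum therefore has norm at most $2\delta U$. The two pieces together contribute at most $6\delta U$.

*Case 2, $\tau\le r<\min\{t,\ell\}$.* For $0\le z<1$ we have $\sum_{r\ge0}(r+1)(1-z)^2z^{2r}=(1+z)^{-2}\le1$. Hence $\sum_r(r+1)\|KP^rf\|^2\le1$. Summing over the present range,

$$\sum_r\|KP^rf\|\le\Big(\sum_r\frac1{r+1}\Big)^{1/2}\le\sqrt{\log R_t}.$$

These lags contribute at most $\delta U\sqrt{\log R_t}$ to $\langle f,M_t\rangle$.

*Case 3, the remaining lags.* They satisfy $r\ge\ell$, and

$$\sum_{r\ge\ell}\|KP^rf\|\le\frac1{\ell+1}\sum_{j\ge0}(1-\lambda)^j\le1.$$

They contribute at most $\delta U$. □

### 3.2. *The Guarantees*

THEOREM 3.3. *There is an absolute constant $A$ with the following property. If $A\beta_t\le1$, then for every $(\varepsilon,\tau)$ error sequence and every signed $u_0$,*

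$$\|u_t-P^tu_0\|\le A\beta_t\|u_0\|.$$

*Proof.* Apply both lemmas at each time $s\le t$. Since $\beta_s\le\beta_t$ and $R_t\ge2$, a suitable $A$ gives $\|u_s-P^su_0\|\le A\beta_tU/2$. Thus $U\le\|u_0\|+U/2$, so $U\le2\|u_0\|$. Substitute this at $s=t$. □

Since $R_t\le2+t/\tau$, the two evolutions stay close in operator norm for up to $c\varepsilon^{-4}\tau$ iterations, however small the gap.

THEOREM 3.4. *Suppose $16A\beta\le1$. For every $(\varepsilon,\tau)$ error sequence, every starting distribution and every $t$,*

$$\|u_t-1\|\le6e^{-(1-8A\beta)\lambda t}\|u_0-1\|+A\beta.$$

*Proof.* Write $u_0=1+(u_0-1)$ and evolve the two parts separately. By Theorem 3.3, the first stays within $A\beta$ of $1$.

The second keeps mean zero. Theorem 3.3 applies from any starting time, so each block of $\ell$ iterations multiplies its norm by at most

$$e^{-\lambda\ell}+A\beta\le e^{-(1-8A\beta)\lambda\ell}.$$

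Here we used $1\le\lambda\ell\le2$. Fewer than $1/\lambda$ iterations remain after the last full block, and they multiply the norm by at most $2$. Finally, $2e<6$. □

The total variation distance is at most $\|u_t-1\|/2$. The expected true cost differs from its equilibrium value by at most $\|u_t-1\|$ times the standard deviation of $C$ under $\pi$.

Averaging over time removes the logarithm.

THEOREM 3.5. *Under the assumptions of Theorem 3.4, $\bar b\le\delta+2\delta^2/\sqrt{\lambda\tau}$.*

*Proof.* The preceding proof shows that the starting distribution is forgotten. So take $u_0=1$, which gives $U\le2$. For a mean-zero unit vector $f$, let $\phi$ be the mean-zero solution of $K\phi=f$. Then $\langle\phi,K\phi\rangle\le1/\lambda$. By (4),

$$\frac1t\sum_{s<t}\langle f,v_s\rangle=\frac{\langle\phi,u_0-u_t\rangle}t+\frac1t\sum_{s<t}\langle\phi,(K-K_s)v_s\rangle.$$

The interval $[0,t)$ meets at most $2+t/\tau$ streams. By (3), (5) and Cauchy–Schwarz, the right side is at most $4\delta^2/\sqrt{\lambda\tau}+o(1)$, uniformly in $f$. Replacing $v_s$ by $u_s$ adds at most $2\delta$. Maximize over $f$ and divide by two. □

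This section used only reversibility, nonnegative eigenvalues, and the bounds on $m_s$ and $w^s$. It therefore also applies to lazy random walks whose edge weights vary in time within a factor $e^\varepsilon$.

## 4. *Lower Bounds at Fixed Temperature*

Scaling the costs lets us take $T=1$.

### 4.1. *Memory*

We use bits with different speeds and bias them one at a time, slowest first.

LEMMA 4.1. *For all integers $k,\tau\ge1$ and $0<\varepsilon\le1$, some system with gap $4^{-k}/\tau$ has an $(\varepsilon,\tau)$ error sequence with $b\ge\min\{1,\varepsilon\sqrt k\}/200$.*

*Proof.* By shrinking the errors, assume $\varepsilon\sqrt k\le1$. Let $S=\{-1,1\}^k$ and $C=0$, and start from the uniform distribution. The generator picks bit $j$ with probability $4^{-j}/\tau$ and gives it a uniformly random sign. Otherwise it returns the current state. Products of bits are eigenfunctions, and the gap is $4^{-k}/\tau$.

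The errors cycle through phases $j=k,k-1,\ldots,1$. Phase $j$ lasts $4^j\tau$ iterations and charges $\varepsilon$ when $x_j=-1$.

Condition on the sequence of picked bits. The bits are then independent. Let $h_j$ be the conditional mean of bit $j$. Picking it outside phase $j$ resets $h_j$ to $0$. Picking it during phase $j$ replaces $h_j$ by

$$(1+h_j)(1-e^{-\varepsilon})/2\in[\varepsilon/4,\varepsilon].$$

In each cycle, bit $j$ is picked during phase $j$ with probability at least $1-1/e$. It is picked later in the cycle with probability at most $1/3$. So $\mathrm E[h_j]\ge\varepsilon/10$ at the end of every cycle.

Put $\omega=1/(2\sqrt k)$. The conditional mean of $\exp(i\omega\sum_jx_j)$ is

$$\prod_j(\cos\omega+ih_j\sin\omega).$$

Its modulus is at least $\cos^k\omega\ge7/8$. Its argument is $\sum_j\arctan(h_j\tan\omega)$, which lies between $\frac\omega2\sum_jh_j$ and $1$. Since $\sin z\ge z/2$ on $[0,1]$,

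$$\mathrm E\sin\Big(\omega\sum_jx_j\Big)\ge\frac78\cdot\frac\omega4\cdot\frac{k\varepsilon}{10}\ge\frac{\varepsilon\sqrt k}{100}.$$

The same function has mean zero under $\pi$ and is bounded by one. □

### 4.2. *Drift*

A *periodic path* has states $0,\ldots,2pn-1$, where $p\in\{3,4\}$. Its cost has period $p$ and values in $\{0,1,2\}$. Each neighbor is generated with probability $\nu\le1/4$. The next lemma gives a test function that detects drift.

LEMMA 4.2. *A periodic path has gap $\asymp\nu/n^2$. Let $f$ equal $1$ on its left half and $-1$ on its right half. Then $\pi f=0$, and there is a function $\psi$ with increments $O(1)$ such that*

$$P\psi-\psi=\nu f/n. \tag{7}$$

*Moreover, for each residue $j$ modulo $p$,*

$$\sum_{x\equiv j}w_{x,x+1}\,(\psi(x+1)-\psi(x))=\nu\Big(\frac12+O(1/n)\Big). \tag{8}$$

*Proof.* We have $\pi_x\asymp1/n$ and $w_{x,x+1}\asymp\nu/n$. By the variational formula, the gap is within a constant factor of that of the path with constant cost, which is $\asymp\nu/n^2$.

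Each period has mass $1/(2n)$, so $\pi f=0$. Put $J_x=\sum_{y\le x}\pi_yf(y)\in[0,1/2]$, and define $\psi$ by $\psi(0)=0$ and

$$w_{x,x+1}(\psi(x+1)-\psi(x))=\nu J_x/n.$$

The increments are $O(1)$. Since $J$ vanishes at both ends, subtracting consecutive equations gives (7). Within the $i$th period, $J_x$ differs from $\min\{i,2n-i\}/(2n)$ by at most $1/(2n)$. Summing over $i$ gives (8). □

LEMMA 4.3. *There are absolute constants $\eta>0$ and $n_0$ with the following property. Take the periodic path with $C(x)=x\bmod3$, $\nu=\eta/\tau$ and $n\ge n_0$. Every $\tau$ iterations, redraw independent errors $\xi_x=\pm\varepsilon/2$ with fair signs. Then $\mathrm E[\bar b]\ge c\min\{1,\varepsilon^2n\}$.*

*Proof.* Neighboring costs differ by at least one, so downhill moves are still always accepted. The probability of an uphill move $x\to y$ is multiplied by $e^{\xi_x-\xi_y}$. This factor has mean $1+\kappa$, where $\kappa=\sinh^2(\varepsilon/2)\asymp\varepsilon^2$.

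For one stream, let $\Delta=\dot P-P$ and $q=\mathrm E[\Delta\psi]$. Then

$$q(x)=\kappa\sum_{y:\,C(y)>C(x)}P_{xy}(\psi(y)-\psi(x))=O(\nu\kappa).$$

Two edges in each period rise to the right, and one rises to the left. By (8),

$$\pi q=\nu\kappa\Big(\frac12+O(1/n)\Big). \tag{9}$$

In the maximum norm, both the operator $\Delta$ and the function $\Delta\psi$ have size $O(\nu\varepsilon)$. Telescoping shows that $\dot P^r-P^r$ has size $O(\eta\varepsilon)$ for $r\le\tau$.

Let $\hat\mu_t=\mathrm E[\mu_t]$. Write $t=s+r$, where $s$ is the last time the errors were drawn. The distribution $\mu_s$ is independent of those errors. Therefore

$$\mathrm E[\mu_t\Delta\psi]=\hat\mu_s\mathrm E[\dot P^r\Delta\psi]=\hat\mu_sP^rq+O(\eta\nu\kappa)=\hat\mu_tq+O(\eta\nu\kappa).$$

With (7), this gives

$$\hat\mu_{t+1}\psi-\hat\mu_t\psi=\frac\nu n\hat\mu_tf+\hat\mu_tq+O(\eta\nu\kappa).$$

Average over the first $t$ iterations, and let $d_t$ be the total variation distance from $\frac1t\sum_{s<t}\hat\mu_s$ to $\pi$. The left side tends to zero because $\psi$ is bounded. By (9),

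$$\frac{2d_t}n\ge\kappa\Big(\frac12-O(1/n+\eta+d_t)\Big)-o(1).$$

For small $\eta$ and large $n_0$, it follows that $\liminf d_t\ge c\min\{1,\varepsilon^2n\}$. Convexity and the reverse Fatou lemma give $\mathrm E[\bar b]\ge\limsup d_t$. □

### 4.3. *The Worst Case*

THEOREM 4.4. *Fix $0<\varepsilon\le1$, $0<\lambda\le1$ and an integer $\tau\ge1$. Take suprema over all systems of §2 with gap at least $\lambda$, all $(\varepsilon,\tau)$ error sequences and all starting distributions. With $R=2+1/(\lambda\tau)$,*

$$\sup b\asymp\min\{1,\ \varepsilon\sqrt{\log R}+\varepsilon^2\sqrt R\},\qquad \sup\bar b\asymp\min\{1,\ \varepsilon+\varepsilon^2\sqrt R\}.$$

*Proof.* If $\varepsilon^2\sqrt R$ is below a small constant, Theorems 3.4 and 3.5 give the upper bounds. Otherwise both right sides have order one.

For the lower bounds, first take two states of equal cost and a uniform generator. The gap is one. A fixed error $\varepsilon$ on one state gives $\bar b=\frac12\tanh(\varepsilon/2)\ge c\varepsilon$. This settles bounded $R$.

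For large $R$, use Lemma 4.1 with $k=\lfloor\log_4(1/(\lambda\tau))\rfloor$ and Lemma 4.3 with $n=\lfloor c\sqrt R\rfloor$. For small $c$, both systems have gap at least $\lambda$. In Lemma 4.3, some realization of the errors achieves at least the expected average bias. The worst of the three examples gives the stated bounds. □

The result can also be stated with the conductance $\Phi$ used in [6]. The gap is at least $\Phi^2/2$ [16], so $\gamma\ll T\sqrt\Phi$ always gives small bias. For $\tau=1$, the path of Lemma 4.3 has $\Phi\asymp1/n$, so this condition cannot be weakened in general.

## 5. *Decreasing Temperature Schedules*

We now tilt the sawtooth. Let $2\le H\le n$ and $\theta=H/n$. The states are $0,\ldots,3n-1$, each neighbor is generated with probability $1/4$, and

$$C(3k+j)=\theta k+j\qquad(0\le k<n,\ 0\le j\le2).$$

We call $k$ the *tooth*. The costs lie in $[0,H+2]$. The annealer starts from a uniformly random state.

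THEOREM 5.1. *At $T=1$ this landscape has gap $\asymp(H/n)^2$. Let $0<\varepsilon\le1$.*

1. *If $\varepsilon^2n\le cH$, then $O(n^2/H)$ iterations at $T=1$ give expected true cost at most $3$, for every $(\varepsilon,1)$ error sequence.*
2. *Suppose $\varepsilon^2n\ge20H^2$. At iteration $t$, give all states fresh independent errors $\pm\gamma_t/2$ with fair signs, where $\gamma_t=\varepsilon\min\{T_t,1\}$. Then every deterministic schedule $T_0\ge T_1\ge\cdots>0$ of at most $\exp(\varepsilon^2n/(5H))$ iterations gives expected true cost at least $H/3$.*

*Proof.* At $T=1$, the mass to the right of $x$ is $O(w_{x,x+1}/\theta)$. For any cut, one of its two sides lies wholly to the right of the leftmost cut edge. Hence $\Phi\ge c\theta$, and the gap is at least $c\theta^2$. Every state has mass $O(\theta)$, so the position has variance at least $c/\theta^2$. Using the position as a test function shows that the gap is $O(\theta^2)$.

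*Part 1.* Under $\pi$ the tooth is a truncated geometric variable. Thus $\pi C\le2$, and $C$ has standard deviation $O(1)$. Also, $\|u_0-1\|^2\le e^{H+2}$. The hypothesis makes $\varepsilon^2\sqrt R$ small. Apply Theorem 3.4 for $O(H/\theta^2)$ iterations.

*Part 2.* Put $Q=\varepsilon^2n/(5H)\ge4H$. Neighboring costs differ by at least $1\ge\gamma_t$. After averaging over the errors, the state is therefore a Markov chain that accepts all downhill moves and accepts a rise $d$ with probability $e^{\rho-d/T}$. Here

$$\rho=2\log\cosh\frac{\gamma}{2T},\qquad \frac{\gamma^2}{5T^2}\le\rho\le\frac{\gamma^2}{4T^2},\qquad\gamma=\varepsilon\min\{T,1\}.$$

Let $\sigma=\theta/Q$. We claim that

$$\rho+\sigma\ge\theta/T\qquad\text{whenever }T\ge1/Q. \tag{10}$$

For $1/Q\le T\le1$, use $\rho\ge Q\theta$. For $1\le T\le Q$, use $\rho\ge Q\theta/T^2$. For $T\ge Q$, the term $\sigma$ suffices.

Put $\alpha=1/T-\rho$, and define a comparison distribution

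$$\chi_T(3k+j)\propto e^{-\sigma k-\alpha j}.$$

Let $F_T^*$ be its cumulative distribution function. Under $\chi_T$, the net flow across each edge inside a tooth is zero. The net flow from $3k+2$ to $3k+3$ is

$$\tfrac14\chi_T(3k+2)\,(1-e^{\theta/T-\rho-\sigma}),$$

which is nonnegative by (10). So one iteration at $T\ge1/Q$ cannot increase $F_T^*$.

One iteration also preserves the pointwise order of cumulative distribution functions. Indeed, each move has probability at most $1/4$, so the new $F(x)$ is a fixed convex combination of $F(x-1)$, $F(x)$ and $F(x+1)$.

As a function of $1/T$, the quantity $\rho$ starts at zero and has slope less than one. Hence $\alpha$ is positive and increases as $T$ falls. This moves mass leftward within each tooth and leaves the tooth masses unchanged. Thus $F_T^*$ increases pointwise as $T$ falls. It lies above the uniform distribution function, since this already holds at $\alpha=0$.

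By induction, the distribution function of the state stays below $F_T^*$ as long as the current temperature $T$ is at least $1/Q$. Each tooth has $\chi_T$-mass at least $e^{-\sigma n}/n\ge e^{-1/4}/n$. The expected tooth therefore stays at least $e^{-1/4}(n-1)/2$.

Once $T<1/Q$, an iteration lowers the tooth with probability at most $\frac14e^{1/4-Q}\le e^{-Q}$. At most $e^Q$ iterations remain, so they lower its expectation by at most one. Since $\theta\le1/40$, the final expected cost is at least

$$\theta\Big(e^{-1/4}\,\frac{n-1}2-1\Big)\ge0.38H-2\theta\ge H/3.\qquad\square$$

Fix a large $H$. Both hypotheses then have their boundary at $\varepsilon$ of order $n^{-1/2}$, the fourth root of the gap. For fixed $\varepsilon$, quadratic time becomes exponential time. Thus the convergence in [6, Theorem 5.3] cannot be strengthened to a polynomial overhead on general landscapes.

## 6. *Stored Costs*

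The program in [6, Figure 1] stores the observed cost $E$ of the current state. At iteration $t$ it generates a state $y$, possibly the current one. It accepts with probability $\min\{1,e^{(E-\dot C_t(y))/T}\}$, and only then replaces $E$ by $\dot C_t(y)$.

If every evaluation has an independent bounded error with one common distribution, storing $E$ gives the correct equilibrium [6, Corollary 3.4; 1]. With other errors, storing can do harm. Consider

$$\dot C_t(x)=C(x)+\varepsilon\,(t\bmod2) \tag{11}$$

at $T=1$. An annealer that re-evaluates the current state is not affected by (11) at all.

THEOREM 6.1. *Take the periodic path with repeating costs $0,0,1,2$ and $\nu=1/4$. Its gap is $\asymp n^{-2}$. If $\varepsilon$ and $1/n$ are below a small absolute constant, the stored-cost annealer with errors (11) has bias $b\ge c\min\{1,\varepsilon n\}$.*

*Proof.* Write $a(d)=\min\{1,e^{-d}\}$. Let $X_t$ be the state before iteration $t$, and let $t-L_t$ be the last earlier iteration with an acceptance. Count the initial evaluation as iteration $-1$.

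At iteration $t$ the cost difference has an error $z_t$. It is zero when $L_t$ is even. When $L_t$ is odd, it is $\varepsilon$ for odd $t$ and $-\varepsilon$ for even $t$. With $\psi$ from Lemma 4.2,

$$\mathrm E[\psi(X_{t+1})-\psi(X_t)]=\frac\nu n\mathrm E f(X_t)+\mathrm E\,\Gamma(X_t,z_t), \tag{12}$$

where

$$\Gamma(x,z)=\sum_yG_{xy}\big[a(C(y)-C(x)+z)-a(C(y)-C(x))\big](\psi(y)-\psi(x))=O(|z|).$$

Let $r_x\ge1/2$ be the accurate acceptance probability at $x$, counting proposals of $x$ itself. By detailed balance, the stationary accurate chain has $X_t=x$ and $L_t=j$ with probability $\pi_xr_x(1-r_x)^{j-1}$. Summing over odd $j$ gives $\pi_x/(2-r_x)$.

Couple our annealer with that chain from time $t-k$, using the same proposals. Each decision differs with probability at most $\varepsilon$. The accurate chain rejects all $k$ proposals with probability at most $2^{-k}$. So the two laws of $(X_t,L_t)$ differ in total variation by at most $b+k\varepsilon+2^{-k}+o(1)$.

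Add (12) for two consecutive iterations. The result is

$$\sum_x\frac{\pi_x}{2-r_x}\big[\Gamma(x,\varepsilon)+\Gamma(x,-\varepsilon)\big]+O\Big(\frac bn+\varepsilon(b+k\varepsilon+2^{-k})\Big)+o(1). \tag{13}$$

The second difference $a(d+\varepsilon)+a(d-\varepsilon)-2a(d)$ is $O(\varepsilon^2)$ for $|d|\ge1$. At $d=0$ it equals $e^{-\varepsilon}-1$. Up to $O(\varepsilon^2)$, the sum in (13) therefore comes from the flat edges, and equals

$$(1-e^{-\varepsilon})\sum_{x\equiv0}w_{x,x+1}(\psi(x+1)-\psi(x))\Big(\frac1{2-r_{x+1}}-\frac1{2-r_x}\Big).$$

For these $x>0$ we have $r_x=(3+e^{-2})/4$ and $r_{x+1}=(3+e^{-1})/4$. The last factor is then a positive constant. The term $x=0$ contributes $O(\varepsilon/n)$. By (8), the expression is at least $c\varepsilon$ for large $n$.

Fix $k$ large, and then take $\varepsilon$ small. The expected increase of $\psi$ over two iterations is at least

$$c\varepsilon-O(b/n+\varepsilon b)-o(1).$$

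Since $\psi$ is bounded, this cannot have a positive limit. Hence $b\ge c\min\{1,\varepsilon n\}$. □

## 7. *Summary*

A fixed error is small enough when $\gamma\ll T$. In the model of §2, a changing error is guaranteed to be small enough exactly when $\gamma\ll T\min\{1,(\lambda\tau)^{1/4}\}$. Independent unbiased errors already attain this limit, and no sequence chosen in advance lowers it by more than a constant factor.

For errors that do not depend on the run, the results suggest four practices.

¶ Record how often the approximation changes, as well as its error range. The two enter the tolerance through $\varepsilon^4R$.

¶ At equal error range, prefer longer streams. Streams as long as the relaxation time recover the fixed-error bias $O(\gamma/T)$.

¶ Do not count on slower cooling to make up for errors above the tolerance. It can take exponential time.

¶ Re-evaluate the current state whenever the approximation changes. This costs one evaluation per stream, and the fourth-root guarantee can fail without it.
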